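# The Communication Complexity of Non-Convex Federated Learning: Optimal Rates and a Sharp Threshold in Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many communication rounds $N$ agents need to reach $\mathbb E\|\nabla f\|^2\le\epsilon$, where $f$ is the average of their $L$-smooth non-convex losses and has initial gap $\Delta$. Suppose the local gradients differ from $\nabla f$ by at most $\delta$ in the worst case and by at most $\zeta$ in root mean square. The FedPD analysis of Zhang et al. gives a saving that grows gradually as $\delta$ decreases. We show that the optimal saving has a sharp threshold, governed by $\delta_*=\min\{\delta,\zeta\sqrt{N-1}\}$. If $\delta_*^2<\epsilon$, one round suffices. If $\delta_*^2>\epsilon$, by any margin, the minimax number of rounds with $K$ local gradients per round is
$$\Theta\Big(1+\frac{L\Delta}{\epsilon\,\min\{K,\ \log(2+\epsilon/\zeta^2)\}}\Big),$$
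with absolute constants. Local gradient descent with logarithmically many local steps attains this rate. The lower bound holds for all randomized algorithms, with messages of any length. When the heterogeneity is of order $\sqrt\epsilon$ and local computation is unrestricted, it raises the best previous lower bound from a constant to $\Omega(L\Delta/\epsilon)$.

## 1 Introduction

In federated learning (FL), agents alternate between computing on their own data and exchanging messages with a server. The hope is that local computation can replace communication when the agents' data are similar. Zhang, Hong, Dhople, Yin and Liu [1] quantified this for non-convex problems with FedPD, a method that skips more aggregation steps as the data become more homogeneous. This paper determines the largest saving that any method can obtain.

**Problem Formulation.** There are $N\ge2$ agents, and the problem is
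$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x).\tag{1}$$
We use the following assumptions, with $L,\Delta>0$ and $\delta,\zeta\in(0,\infty]$.

**A1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**A2 (Initial gap).** $f(0)-\inf f\le\Delta$.

**A3 (Uniform heterogeneity).** $\|\nabla f_i(x)-\nabla f(x)\|\le\delta$ for all $i$ and $x$.

**A4 (Mean-square heterogeneity).** $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

A3 is the second form of the $\delta$-non-i.i.d. condition in [1], and A4 is its usual relaxation. Either can be dropped by making its parameter infinite. For an accuracy $\epsilon>0$, define
$$\delta_*:=\min\{\delta,\ \zeta\sqrt{N-1}\},\qquad \Lambda:=\log_2(2+\epsilon/\zeta^2).$$

We work in the intermittent communication model [2]. Each of $T$ rounds has three steps:

1. The server sends arbitrary messages to the agents.
2. Agent $i$ makes at most $K$ adaptive queries $x\mapsto(f_i(x),\nabla f_i(x))$.
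3. The agents send arbitrary messages to the server.

The server then outputs a point $\hat x$. Memory and shared randomness are unrestricted, and all rules are measurable. The *communication complexity* $T^*$ is the least $T\ge1$ such that, in every dimension, some algorithm guarantees
$$\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon\tag{2}$$
on every instance satisfying A1–A4.

**Questions to address.**

*Q1 (bounded heterogeneity).* Does a finite $\delta$ lower the order $L\Delta/\epsilon$ of communication? This is the minimax form of the question raised in [1, Remark 1].

*Q2 (nearly homogeneous data).* What is the best saving when the heterogeneity is far below $\sqrt\epsilon$? Do A3 and A4 give the same answer?

*Q3 (local updates).* How many local steps per round are useful?

**Related Works.** Theorem 1 of [1] gives $O((1-p)/\epsilon)$ rounds under A1–A3, where $p$ is the fraction of skipped aggregations. According to [1, Table 2], $p$ is of order $\epsilon/\delta^2$ for large $\delta$, and $1-p$ is of order $1/\log(\epsilon/\delta^2)$ for small $\delta$. That paper also gives an $\Omega(1/\epsilon)$ lower bound for algorithms with linear updates, on instances whose heterogeneity is not controlled.

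Under A4, the standard analysis of local gradient descent (GD) gives $O(L\Delta/\epsilon+L\Delta\zeta/\epsilon^{3/2})$ rounds [3]. This shows no saving, however small $\zeta$ is. Savings are known under *Hessian similarity*, meaning that each $\nabla f_i-\nabla f$ is $\tau$-Lipschitz. Then $O(1+(\tau+L/K)\Delta/\epsilon)$ rounds suffice [4]. A recent analysis of SCAFFOLD obtains this rate, with lower bounds specific to that method [6].

The closest lower bound is due to Patel, Wang, Woodworth, Bullins and Srebro [4]; see also [5]. For exact gradients and distributed zero-respecting algorithms, it is
$$\Omega\Big(\frac{\min\{\zeta^2,\tau\Delta\}}{\epsilon}+\frac{L\Delta}{K\epsilon}\Big).\tag{3}$$
This is tight when $\zeta^2\gtrsim\tau\Delta$. Its first term is only a constant when $\zeta^2=O(\epsilon)$.

*Table 1. Rounds needed with exact gradients and large $K$. Additive constants are omitted.*

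| Result | Setting | Rounds |
|---|---|---|
| FedPD [1] | A3, $\delta^2\gg\epsilon$ | $O(1/\epsilon)$ |
| FedPD [1] | A3, $\delta^2\ll\epsilon$ | $O\big(1/(\epsilon\log(\epsilon/\delta^2))\big)$ |
| Local GD [3] | A4 | $O(L\Delta/\epsilon+L\Delta\zeta/\epsilon^{3/2})$ |
| Lower bound [4] | A4, zero-respecting methods | $\Omega(\min\{\zeta^2,L\Delta\}/\epsilon)$ |
| **Theorem 2** | A3, $\delta^2>\epsilon$ | $\Theta(L\Delta/\epsilon)$ |
| **Theorem 2** | A4, $(N-1)\zeta^2>\epsilon$ | $\Theta\big(L\Delta/(\epsilon\log(2+\epsilon/\zeta^2))\big)$ |
| **Theorem 2** | $\delta_*^2<\epsilon$ | $1$ |

**Main Contributions.** First, we locate the threshold $\delta_*^2=\epsilon$ exactly and determine $T^*$ above it, for every $N$ and $K$. The main step is a lower bound for all randomized algorithms.

Second, we improve the guarantee of [1, Theorem 1]. A logarithmic saving needs only A4, and it is optimal there when $(N-1)\zeta^2>\epsilon$. Under A3 with $\delta^2<\epsilon$, a single round is enough.

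Third, we show that the known rate under Hessian similarity is optimal as soon as $\min\{\delta,\zeta\}^2>\epsilon$. Previously this required $\zeta^2\gtrsim\tau\Delta$.

## 2 Addressing the Open Questions

We begin with the limits on communication saving. The formal statement is Theorem 3 in Appendix A.

**Claim 2.1 (Informal).** *If $\delta_*^2>\epsilon$, then for every finite $K$, every randomized algorithm needs $\Omega(L\Delta/(\epsilon\Lambda))$ rounds on some instance satisfying A1–A4.*

Taking $\zeta=\infty$ answers Q1. Up to an absolute constant, problems with $\delta=1.01\sqrt\epsilon$ need as much communication as problems with unrelated local functions. For Q2, the claim says that under A4 with many agents the saving is at most logarithmic.

*Remark 1 (Idea of the proof).* The hard function is a chain of blocks, each with $m=O(\Lambda)$ links. At the entrance of a block, each agent is deflected in its own direction, by an angle of order $2^{-m}$. The part of the loss common to all agents doubles this deflection at every link. At the end of the block, the agents are therefore in disjoint regions.

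In agent $i$'s region, we remove from $f_i$ the gradient that leads to the next block. The other agents make up the difference, but they cannot find that region before the next exchange. At any point, at most one agent has a gradient error of about $\sqrt\epsilon$ from this removal. Its mean-square cost is thus only about $\epsilon/(N-1)$. ∎

*Remark 2 (Earlier techniques).* Non-convex chain functions come from Carmon et al. [7]. Withholding links from agents is used in [8, 1, 4]. Smooth cutoffs that confine a modification to the end of the explored chain appear in Arjevani et al. [9]. Hiding a chain by a random rotation follows [10, 7]. To our knowledge, the new ingredients are the diverging branches, the gate with Lipschitz constant one, and the flattening step of Lemma 5. ∎

## 3 Attaining the Optimal Rates

### 3.1 The Algorithm

The upper bounds are attained by local GD, the full-gradient form of FedAvg [11, 12], with a suitable schedule. The local stepsize is $1/L$ and does not shrink with the number $Q$ of local steps. We allow inexact gradients $v_i^{r,q}$ satisfying
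$$\mathbb E\|v_i^{r,q}-\nabla f_i(x_i^{r,q})\|^2\le\epsilon_1.\tag{4}$$

> **Algorithm 1.** Input: $L,T,Q$. Set $x^0=0$.
>
> For $r=0,\dots,T-1$:
>
> - *Local updates.* Each agent sets $x_i^{r,0}=x^r$ and $x_i^{r,q+1}=x_i^{r,q}-v_i^{r,q}/L$ for $q=0,\dots,Q-1$.
> - *Aggregation.* Set $x^{r+1}=\bar x^{r,Q}$, where $\bar x^{r,q}:=\frac1N\sum_i x_i^{r,q}$ (**Option I**) or $\bar x^{r,q}:=x_1^{r,q}$ (**Option II**).
>
> Output $\hat x=\bar x^{r,q}$, for an independent uniform pair with $0\le r<T$ and $0\le q<Q$.

The pair $(r,q)$ can be drawn in advance and the run stopped there. Each agent then uploads at most one model per round, as in the "computation then aggregation" protocol of [1].

### 3.2 Convergence and Complexity Analysis

The results of this section are proved in Appendix B.

**Theorem 1.** *Suppose A1–A4 and (4) hold.*

*Case I) With Option I,*
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}{QT}+\Big((2^{Q-1}-1)\zeta+2^{Q-1}\sqrt{\epsilon_1}\Big)^2.$$
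*The term in $\zeta$ is absent when $Q=1$, even if $\zeta=\infty$.*

*Case II) With Option II,*
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}{QT}+(\delta_*+\sqrt{\epsilon_1})^2.$$

Together with Claim 2.1, this gives the main result.

**Theorem 2.** *The following hold for all $N\ge2$ and $K\ge1$, with absolute constants.*

*Case I) If $\delta_*^2>\epsilon$, then*
$$T^*=\Theta\Big(1+\frac{L\Delta}{\epsilon\min\{K,\Lambda\}}\Big).$$
*Option I attains this with $Q=\min\{K,Q^*\}$, where $Q^*:=\max\{1,\lfloor\frac12\log_2(\epsilon/\zeta^2)\rfloor\}$.*

*Case II) If $\delta_*^2<\epsilon$, then*
$$\Omega\Big(\frac{L\Delta}{K\epsilon}\Big)\le T^*\le\Big\lceil\frac{2L\Delta}{K(\epsilon-\delta_*^2)}\Big\rceil.$$
*In particular, $T^*=1$ once $K\ge2L\Delta/(\epsilon-\delta_*^2)$.*

*Remark 3 (Communication complexity).* The constants in Case I do not deteriorate as $\delta_*^2\downarrow\epsilon$. With unrestricted local computation, the complexity therefore jumps at the threshold. Case I also answers Q3: using more than $\Lambda$ local steps improves the worst case by at most a constant factor. ∎

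*Remark 4 (Computation complexity).* In Case I, each agent evaluates $O(\Lambda+L\Delta/\epsilon)$ gradients in total. The corresponding bound for FedPD with local GD is $O(\epsilon^{-1}\log(1/\epsilon))$. ∎

*Remark 5 (Adaptivity).* With longer messages and $K\ge3$, both upper bounds can be attained up to constants by one deterministic method that knows neither $\delta$, $\zeta$ nor $\Delta$. It stops with a point verified to satisfy $\|\nabla f(\hat x)\|^2\le\epsilon$; see Appendix B.3. ∎

### 3.3 Connection with Other Algorithms

**FedPD and FedAvg.** Claim 2.1 applies to FedPD with any skipping rule and any first-order local solver. When $\delta^2>\epsilon$ and only A3 is assumed, skipping can gain at most a constant factor in the worst case. Option II is GD with a biased gradient, and its analysis is standard [13]. What is new is that the range of $\delta_*$ in which it succeeds cannot be extended past $\sqrt\epsilon$.

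**Methods using Hessian similarity.** The lower bound also strengthens (3).

**Corollary 1.** *Add to A1–A4 the assumption that each $\nabla f_i-\nabla f$ is $\tau$-Lipschitz, where $0<\tau\le2L$. Let $T^*_\tau$ be the resulting complexity. If $\delta_*^2>\epsilon$, then*
$$\Omega\Big(1+\Big(\frac\tau\Lambda+\frac LK\Big)\frac\Delta\epsilon\Big)\le T_\tau^*\le O\Big(1+\Big(\min\Big\{\tau,\frac L\Lambda\Big\}+\frac LK\Big)\frac\Delta\epsilon\Big).$$
*In particular, $T^*_\tau=\Theta(1+(\tau+L/K)\Delta/\epsilon)$ whenever $\min\{\delta,\zeta\}^2>\epsilon$.*

## 4 Conclusion

Under uniform heterogeneity, local computation either reduces communication to one round or saves only a constant factor. Under mean-square heterogeneity there is also an intermediate regime, in which the optimal saving is logarithmic.

We have not settled the equality case $\delta_*^2=\epsilon$, or the dependence on $\epsilon-\delta_*^2$ for finite $K$ just below the threshold. Corollary 1 leaves a gap of at most $O(\Lambda)$ when both $\tau\ll L$ and $\zeta^2\ll\epsilon$. The lower bounds use a dimension that grows with $K$, and we make no claim about optimal sample complexity.

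## References

[1] X. Zhang, M. Hong, S. Dhople, W. Yin, Y. Liu. FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data. arXiv:2005.11418, 2020.

[2] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[4] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

[5] K. K. Patel. What makes local updates effective: The role of data heterogeneity and smoothness. PhD thesis, arXiv:2507.00195, 2025.

[6] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, S. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

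[7] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[8] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[9] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365, 2019.

[10] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[11] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[12] A. Khaled, K. Mishchenko, P. Richtárik. First analysis of local GD on heterogeneous data. arXiv:1909.04715, 2019.

[13] A. Ajalloeian, S. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

## Appendix A. Proof of Claim 2.1

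### A.1 Notation

The letter $C$ denotes an absolute constant that may change between occurrences. Norms are Euclidean or operator norms. Call a function *tame* if it is $C^2$ and its value and first two derivatives are bounded by absolute constants, independently of all dimensions.

Let $\kappa(u)=\max\{1-u,0\}^3$, a $C^2$ function. Fix four $C^\infty$ functions on $\mathbb R$:

- $\lambda$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\phi(t)=t$ for $|t|\le2$, and $\phi(t)=0$ for $|t|\ge3$.
- $\psi$ is even with values in $[0,1]$. It equals $0$ for $|t|\le4$ and $1$ for $|t|\ge5$.
- $\theta$ is odd and nondecreasing. It vanishes on $[-1,1]$, with $\theta'=1$ on $[1.5,7]$ and $\theta'=0$ on $[8,\infty)$.

We first construct functions $g_i$ to be maximized. The sign is reversed in Section A.4.

### A.2 Main Constructions

**Cells.** A *cell* is a variable $X=(y,z)\in\mathbb R\times\mathbb R^N$. For $w\in\mathbb R^N$, let $\ell(w)=\{(y,yw):y\in\mathbb R\}$ be the line of slope $w$. Put
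$$\beta(z)=\big(1-\lambda(400\|z\|^2)\big)z.$$
This map is tame. It is the identity for $\|z\|\le1/20$, vanishes for $\|z\|\ge1/10$, and has norm at most $1/10$.

With $\varrho(X)=\operatorname{sign}(y)\sqrt{y^2+\|\beta(z)\|^2}$ and $\|w\|\le1/5$, define
$$\Psi(X)=\psi(\varrho(X)),\qquad\Theta(X)=\theta(\varrho(X)),\qquad\Phi(X,w)=\phi\Big(\frac{y+\langle w,\beta(z)\rangle}{\sqrt{1+\|w\|^2}}\Big).$$

**Blocks.** Fix integers $B\ge1$ and $m\ge2$. Block $b\in[B]$ consists of a scalar $t_b$ and cells $X_{b,j}=(y_{b,j},z_{b,j})$ for $j\in[m]$. There is one more scalar $t_{B+1}$, so the total dimension is $n=B(1+m(N+1))+1$.

Write $t_{>b}=(t_{b+1},\dots,t_{B+1})$. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and set
$$a_j=\frac{2^{j-m}}{200},\qquad A_b=\psi(t_b)\Psi(X_{b,1})\Psi(X_{b,m}),\qquad\chi_k(X)=\kappa\Big(\frac{4\|z/y-a_me_k\|^2}{a_m^2}\Big).$$
A ratio $z/y$ will occur only in products having the factor $\Psi(y,z)$. Such products are defined to be zero at $y=0$.

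**The common function.** For an absolute constant $M$, fixed in Lemma 3, let
$$\begin{aligned}G={}&M\sum_{b=1}^{B+1}\theta(t_b)+M\sum_{b=1}^B\sum_{j=1}^m\Theta(X_{b,j})\\&+\phi(t_1)+\sum_{b=1}^B\Big[2\psi(t_b)\Phi(X_{b,1},0)+2\sum_{j=2}^m\Psi(X_{b,j-1})\,\Phi\Big(X_{b,j},2\beta\Big(\frac{z_{b,j-1}}{y_{b,j-1}}\Big)\Big)+A_b\phi(t_{b+1})\Big].\end{aligned}\tag{5}$$
The terms in the first line are *self terms*, and those in the second are *links*. Each scalar or cell has one *incoming* link, in which it is the first argument of $\phi$ or $\Phi$.

**The local functions.** For an absolute constant $r_0\in(0,1]$, fixed in Lemma 2, define the *deflections* and *gates*
$$\begin{aligned}D_{b,i}&=2\psi(t_b)\,\kappa(\|t_{>b}\|^2)\,\big[\Phi(X_{b,1},a_1e_i)-\Phi(X_{b,1},0)\big],\\H_{b,i}&=A_b\,\chi_i(X_{b,m})\;t_{b+1}\,\kappa(\|t_{>b}\|^2/r_0^2).\end{aligned}$$
Finally, let
$$g_i=G+\sum_{b=1}^B\Big(D_{b,i}-H_{b,i}+\frac1{N-1}\sum_{k\ne i}H_{b,k}\Big).\tag{6}$$
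The gates cancel in the average:
$$g:=\frac1N\sum_i g_i=G+\frac1N\sum_{b,i}D_{b,i}.\tag{7}$$

### A.3 Properties

We first record the properties of a single cell.

**Lemma 1.** *The functions $\Psi,\Theta,\Phi$ are tame and satisfy the following.*

1. *$\Psi=0$ for $|y|\le3.9$, and $\Psi=1$ for $|y|\ge5$. Also $\Theta=0$ for $|y|\le0.9$, and $\Phi=0$ for $|y|\ge3.1$.*
2. *$\partial_y\Theta\ge0$ everywhere, and $\partial_y\Theta\ge1/2$ for $1.5\le|y|\le6$. Also $\partial_y\Phi\ge1/2$ for $|y|\le1.5$.*
3. *If $\|w\|\le1/200$ and $X\in\ell(w)$, then $\nabla\Psi(X)$, $\nabla\Theta(X)$ and $\nabla_X\Phi(X,w)$ lie in $\ell(w)$. Moreover, $\nabla_w\Phi(X,w)=0$.*

**Proof.** For $y\ne0$ we have $|y|\le|\varrho|\le\sqrt{y^2+0.01}$ and $\partial_y\varrho=|y|/|\varrho|$. We also have $|\langle w,\beta(z)\rangle|\le0.02$ and $1\le\sqrt{1+\|w\|^2}<1.02$. These give properties 1 and 2.

Each function is locally constant outside a bounded range of $y$, and $\Psi,\Theta$ vanish near $y=0$. Tameness then follows from the chain rule.

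For property 3, all three functions are locally constant if $|y|>8$. Otherwise $\|z\|\le0.04$, so $\beta$ is the identity near $z$. Near $X$, each of $\Psi,\Theta$ is then zero or a function of $\|X\|$, so its gradient lies in $\ell(w)$. Also, locally,
$$\Phi(X,w)=\phi(\langle X,v(w)\rangle),\qquad v(w)=(1,w)/\sqrt{1+\|w\|^2}.$$
The gradient in $X$ is parallel to $v(w)$. The gradient in $w$ vanishes because $X$ is parallel to $v(w)$, while the derivatives of this unit vector are orthogonal to it. ∎

Next we bound smoothness and heterogeneity. The exact threshold depends on the constant $1$ in (8).

**Lemma 2.** *For a suitable absolute $r_0$, each $g_i$ is $C^2$, with*
$$\|\nabla^2g_i\|\le C,\qquad|g_i|+\|\nabla g_i\|\le CBm.$$
*Moreover, there is an absolute $C_1$ such that, with $\gamma=C_12^{-m}$, at every point*
$$\max_i\|\nabla g_i-\nabla g\|\le\max\{1,\gamma\},\qquad\frac1N\sum_i\|\nabla g_i-\nabla g\|^2\le\max\Big\{\frac1{N-1},\gamma^2\Big\}.\tag{8}$$

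**Proof.** *Individual terms.* On $|y|\ge3$, the functions $\beta(z/y)$ and $\chi_k(X)$ are tame. Indeed, they vanish unless $\|z/y\|\le1/10$, and there the first two derivatives of $z/y$ are bounded. Here we use that $a_m=1/200$ is absolute. By Lemma 1, every term of (5), every $A_b\chi_k(X_{b,m})$, every deflection and every gate is tame.

Tameness of $\Phi$ shows that $\Phi(\cdot,a_1e_i)-\Phi(\cdot,0)$ and its gradient are bounded by $Ca_1$. Hence $\|\nabla D_{b,i}\|\le\gamma/2$ for a suitable $C_1$.

*Gates are 1-Lipschitz.* Let $h(v)=v_1\kappa(u)$, where $u=\|v\|^2/r_0^2$. It vanishes for $u\ge1$. For $u\le1$, its gradient is the first column of
$$\kappa(u)I+2\kappa'(u)vv^\top/r_0^2.$$
The eigenvalues of this matrix are among $(1-u)^3$ and $(1-u)^2(1-7u)$. Both lie in $[-32/49,\,1-u]$. Since $(32/49)^2<1/2$,
$$\|\nabla h\|^2\le1-u/2,\qquad h^2\le r_0^2u.$$
Now $H_{b,k}=W\,h(t_{>b})$, where $W=A_b\chi_k(X_{b,m})\in[0,1]$ does not depend on $t_{>b}$. Choose $r_0\le1$ with $r_0^2\sup\|\nabla W\|^2\le1/2$. Then
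$$\|\nabla H_{b,k}\|^2=W^2\|\nabla h\|^2+h^2\|\nabla W\|^2\le1.$$

*Disjoint supports.* The closed sets $\Omega_b=\{|t_b|\ge4,\ \|t_{>b}\|\le1\}$ are pairwise disjoint. All deflections $D_{b,i}$ of block $b$ are supported in
$$\Omega_{b,0}=\Omega_b\cap\{|y_{b,1}|\le3.1\}.$$
The gate $H_{b,k}$ is supported in
$$\Omega_{b,k}=\Omega_b\cap\big\{|y_{b,1}|\ge3.9,\ |y_{b,m}|\ge3.9,\ \|z_{b,m}/y_{b,m}-a_me_k\|\le a_m/2\big\}.$$
The points $a_me_k$ are at mutual distance $\sqrt2a_m$. Thus the closed sets $\Omega_{b,k}$, for $b\in[B]$ and $0\le k\le N$, are pairwise disjoint.

*Smoothness.* The function $G$ has $O(Bm)$ tame terms, and each scalar or cell occurs in at most four of them. Summing their Hessian quadratic forms gives $\|\nabla^2G\|\le C$. Near any point, at most one of the additional terms in (6) is nonzero. This proves the first assertion.

*Heterogeneity.* On $\Omega_{b,0}$, every deviation $\|\nabla g_i-\nabla g\|$ is at most $\gamma$. On $\Omega_{b,k}$ with $k\ge1$, agent $k$ deviates by at most $1$ and each other agent by at most $1/(N-1)$. The mean square there is at most
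$$\frac1N\Big(1+\frac1{N-1}\Big)=\frac1{N-1}.$$
Outside these sets, all deviations vanish. ∎

The gradient of $g$ stays large until the end of the chain is reached. Order the *main coordinates* as
$$t_1,\ y_{1,1},\dots,y_{1,m},\ t_2,\ \dots,\ y_{B,m},\ t_{B+1}.$$

**Lemma 3.** *For a suitable absolute $M$, at every point with $|t_{B+1}|<6$ there is a main coordinate $\xi$ with $|\xi|<6$ and $\partial_\xi g\ge1$.*

**Proof.** Let $\xi$ be the first main coordinate with $|\xi|<6$. All factors $\psi$ and $\Psi$ of earlier variables equal $1$. If $y_{b,1}$ precedes $\xi$, then every $D_{b,i}$ vanishes near the point, by Lemma 1.

By (7), the only contributions to $\partial_\xi g$ come from the self term, at most three links, and the averaged deflection of the block containing $\xi$. The links and the deflection contribute at most $C_0$ in absolute value, where $C_0$ is absolute and independent of $M$. Set $M=2(C_0+1)$.

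*Case 1: $1.5\le|\xi|<6$.* The self term contributes at least $M/2$. Hence $\partial_\xi g\ge M/2-C_0=1$.

*Case 2: $|\xi|<1.5$.* The self term contributes a nonnegative amount. Every term with a factor $\psi$ or $\Psi$ of the variable containing $\xi$ vanishes nearby. What remains is the incoming link, together with the deflection when $\xi=y_{b,1}$.

- If $\xi=t_b$, the contribution is $\phi'(t_b)=1$.
- If $\xi=y_{b,j}$ with $j\ge2$, it is $2\partial_y\Phi\ge1$.
- If $\xi=y_{b,1}$, the link and the averaged deflection add up to a convex combination of $2\Phi(X_{b,1},0)$ and the functions $2\Phi(X_{b,1},a_1e_i)$. The weights do not depend on $\xi$, so the contribution is again at least $1$. ∎

We now describe what an agent can discover alone. Let $V_b$ be the coordinate subspace of blocks $1,\dots,b$, with $V_0=\{0\}$. Define
$$S_{b,i}=\{x\in V_b:\ X_{b,j}\in\ell(a_je_i)\text{ for all }j\in[m]\}.$$
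These are linear subspaces, and
$$V_{b-1}\subset S_{b,i}\subset V_b.\tag{9}$$

**Lemma 4.** *If $x\in S_{b,i}$, then $\nabla g_i(x)\in S_{b,i}$.*

**Proof.** *Variables after block $b$.* Their self terms vanish near $x$. So do the bracketed links, deflections and gates indexed by $b'>b$.

The remaining deflections and gates depend on these variables only through $t_{>b}$. They are even in each entry of $t_{>b}$, except that $H_{b,k}$ is odd in $t_{b+1}$. Since $t_{>b}=0$, the only partial derivative that could be nonzero is
$$\partial_{t_{b+1}}g_i=A_b\Big(1-\chi_i(X_{b,m})+\frac1{N-1}\sum_{k\ne i}\chi_k(X_{b,m})\Big).$$
If $A_b\ne0$, then $y_{b,m}\ne0$ and $z_{b,m}/y_{b,m}=a_me_i$. In that case $\chi_i=1$ and $\chi_k=0$ for $k\ne i$. So this derivative also vanishes, and $\nabla g_i(x)\in V_b$.

*Cells of block $b$.* We check, term by term, that the gradient in $X_{b,j}$ lies in $\ell(a_je_i)$.

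- For self terms, this is Lemma 1(3).
- The terms $A_b\phi(t_{b+1})$ and $H_{b,k}$ have zero gradient in the cells, because $t_{b+1}=0$.
- Since $t_{>b}=0$, the first link and $D_{b,i}$ add up to $2\psi(t_b)\Phi(X_{b,1},a_1e_i)$. Lemma 1(3) applies.
- The link into cell $j\ge2$ vanishes near $x$ if $|y_{b,j-1}|<3.9$. Otherwise its slope argument is $2\beta(a_{j-1}e_i)=a_je_i$, so its gradient in $X_{b,j}$ lies in $\ell(a_je_i)$. Because $\nabla_w\Phi=0$, its gradient in $X_{b,j-1}$ is a multiple of $\nabla\Psi(X_{b,j-1})\in\ell(a_{j-1}e_i)$.

No other term involves these cells. ∎

A general algorithm may query outside these subspaces. The next lemma makes small departures from them uninformative.

**Lemma 5.** *Let $h\in C^2(\mathbb R^n)$ be bounded, with $\|\nabla^2h\|\le\mu$. Let $S_1\subset\dots\subset S_B$ be subspaces with orthogonal projectors $P_b$, and suppose $\nabla h(S_b)\subset S_b$ for each $b$. For every $\eta>0$ there is $\hat h\in C^2(\mathbb R^n)$ with*
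$$\sup|\hat h|\le\sup|h|,\qquad\|\nabla\hat h-\nabla h\|\le C\mu\eta,\qquad\|\nabla^2\hat h\|\le C\mu,$$
*such that $\hat h(x)=\hat h(P_bx)$ whenever $\operatorname{dist}(x,S_b)\le\eta/\sqrt B$.*

**Proof.** Put $S_{B+1}=\mathbb R^n$ and $P_{B+1}=I$. For any vector $x$, write $x_k=(P_{k+1}-P_k)x$. These components are mutually orthogonal.

Let $\omega(s)=s\lambda(s)$. For $s\ge0$, we have $\omega(s)\ge\max\{0,s-2\}$ and $|\omega'(s)|+|s\omega''(s)|\le C$. For $1\le b\le B+1$, define
$$s_b(x)=\frac1B\sum_{k=b}^B\omega\Big(\frac{B\|x_k\|^2}{\eta^2}\Big),\qquad\lambda_b=\lambda(s_b),\qquad\pi_b=\lambda_{b-1}-\lambda_b,$$
with $\lambda_0=1$. The sequence $s_b$ is nonincreasing and $s_{B+1}=0$. Hence the $\pi_b$ are nonnegative and sum to one. Set
$$\hat h(x)=\sum_{b=1}^{B+1}\pi_b(x)\,h(P_bx).$$
The bound on $|\hat h|$ is immediate.

*Flatness.* Suppose $\operatorname{dist}(x,S_b)\le\eta/\sqrt B$. The terms of $s_j(x)$ with $k\ge b$ vanish. Therefore $\pi_j(x)=\pi_j(P_bx)$ for all $j$, and $\pi_j(x)=0$ for $j>b$. Since $P_jP_b=P_j$ for $j\le b$, we get $\hat h(x)=\hat h(P_bx)$.

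*Derivatives of the weights.* Fix $x$ and a unit vector $u$. Let $p$ be the first index with $s_p(x)\le2$. Then $\pi_b$ vanishes near $x$ for $b<p$, and
$$\|x-P_px\|^2\le\eta^2(s_p(x)+2)\le4\eta^2.$$
For $p\le b\le B$, differentiation gives
$$|\partial_u(s_b-s_{b+1})|\le\frac{C\|x_b\|\|u_b\|}{\eta^2},\qquad|\partial_u^2(s_b-s_{b+1})|\le\frac{C\|u_b\|^2}{\eta^2}.$$
Consider the sequences $s_b$, $\eta\,\partial_us_b$ and $\eta^2\partial_u^2s_b$, indexed by $p\le b\le B+1$. The first has total variation at most $2$. By orthogonality and Cauchy–Schwarz, the other two have total variation at most $C$. All three end at zero, so they are also bounded by $C$.

Such bounds are preserved by products and by the bounded Lipschitz maps $\lambda'$ and $\lambda''$. Since
$$\partial_u\lambda_b=\lambda'(s_b)\partial_us_b,\qquad\partial_u^2\lambda_b=\lambda''(s_b)(\partial_us_b)^2+\lambda'(s_b)\partial_u^2s_b,$$
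we conclude that
$$\sum_b|\partial_u\pi_b|\le C/\eta,\qquad\sum_b|\partial_u^2\pi_b|\le C/\eta^2.\tag{10}$$

*Derivatives of $\hat h$.* For $b\ge p$, let $\rho_b=h\circ P_b-h\circ P_p$. Invariance gives $\nabla(h\circ P_b)(x)=\nabla h(P_bx)$. It also shows that $\nabla h(P_px)$ is orthogonal to $P_bx-P_px$. Smoothness therefore yields
$$\|\nabla\rho_b(x)\|\le2\mu\eta,\qquad|\rho_b(x)|\le2\mu\eta^2.\tag{11}$$
Near $x$ we have $\hat h=h\circ P_p+\sum_{b\ge p}\pi_b\rho_b$. By (10) and (11), $\|\nabla\hat h(x)-\nabla h(P_px)\|\le C\mu\eta$. Together with $\|\nabla h(P_px)-\nabla h(x)\|\le2\mu\eta$, this proves the gradient bound. Finally,
$$\partial_u^2\hat h=\sum_{b\ge p}\Big[\pi_b\,\partial_u^2(h\circ P_b)+2\,\partial_u\pi_b\,\partial_u\rho_b+\rho_b\,\partial_u^2\pi_b\Big],$$
which is at most $C\mu$ in absolute value. ∎

### A.4 Main Result for Claim 2.1

**Theorem 3.** *There is an absolute $c>0$ with the following property. Suppose $\delta_*^2>\epsilon$, $K\ge1$, $p\in(0,1)$, and*
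$$1\le T\le\frac{cL\Delta}{\epsilon\Lambda}.$$
*Then there are a dimension $d$ and a distribution over instances satisfying A1–A4 on which every algorithm with $T$ rounds and $K$ queries per agent per round has*
$$\mathbb P\big(\|\nabla f(\hat x)\|^2>\epsilon\big)\ge1-p,\qquad\mathbb E\|\nabla f(\hat x)\|^2>\epsilon.$$

**Proof.** Take $B=T$. The parameters $m\ge2$ and $\eta\in(0,p]$ are chosen in Step 3.

*Step 1: embedding.* Let $P_{b,i}$ be the orthogonal projector onto $S_{b,i}$. By Lemma 2, Lemma 4 and (9), Lemma 5 applies to $g_i$ and $S_{1,i}\subset\dots\subset S_{B,i}$. Call the resulting function $\hat g_i$.

Let $M_0=CBm\ge1$ bound all $|g_i|$ and $\|\nabla g_i\|$. Set $R=3M_0/\eta$ and $\Gamma(x)=1-\lambda(\|x\|^2/R^2)$. Draw $U$ uniformly from the $d\times n$ matrices with orthonormal columns, and define
$$F_i(x)=\frac\eta2\|x\|^2-\Gamma(x)\,\hat g_i(U^\top x),\qquad F=\frac1N\sum_iF_i.$$
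We have $\|\nabla\Gamma\|\le C/R$ and $\|\nabla^2\Gamma\|\le C/R^2$. Hence, for every $U$ and an absolute $C_2$,
$$\|\nabla^2F_i\|\le C_2,\qquad F(0)-\inf F\le2M_0,\tag{12}$$
and
$$\big\|\nabla F_i(x)-\eta x+\Gamma(x)\,U\nabla g_i(U^\top x)\big\|\le C\eta.\tag{13}$$
Since $0\le\Gamma\le1$, (8) and (13) give an absolute $C_3$ such that
$$\begin{aligned}\max_i\|\nabla F_i-\nabla F\|&\le\max\{1,\gamma\}+C_3\eta,\\\Big(\frac1N\sum_i\|\nabla F_i-\nabla F\|^2\Big)^{1/2}&\le\max\{(N-1)^{-1/2},\gamma\}+C_3\eta.\end{aligned}\tag{14}$$
After enlarging $C_3$, we also have
$$\|\nabla F(x)\|\ge1-C_3\eta\quad\text{if }\|x\|>R\text{ or }\operatorname{dist}(U^\top x,V_B)<6.\tag{15}$$
Indeed, if $\|x\|>R$, then (13) gives $\|\nabla F(x)\|\ge3M_0-M_0-C\eta$. Otherwise $\Gamma(x)=1$, and $|t_{B+1}|<6$ at $U^\top x$. Let $\xi$ be the coordinate from Lemma 3 and $e_\xi$ its unit vector. Then
$$-\langle\nabla F(x),Ue_\xi\rangle\ge\partial_\xi g(U^\top x)-6\eta-C\eta\ge1-C_3\eta.$$

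*Step 2: one block per round.* Fix the algorithm's random seed. Consider an *ideal run* in which agent $i$'s queries in round $b$ are answered using
$$F_{b,i}(x)=\frac\eta2\|x\|^2-\Gamma(x)\,\hat g_i(P_{b,i}U^\top x).$$
This function depends on $U$ only through its restriction to $S_{b,i}$.

By induction and (9), the full transcript before round $b$ is determined by the restriction of $U$ to $V_{b-1}$. Every query of agent $i$ during round $b$ is then determined by the restriction to $S_{b,i}$. The output is determined by the restriction to $V_B$.

Let $x$ be one of these at most $NKB+1$ points, and let $S$ be its associated subspace. Condition on the restriction of $U$ to $S$, which fixes $x$. For a unit vector $e\perp S$, the vector $Ue$ is uniform on the unit sphere of $(US)^\perp$. Thus $\mathbb E\langle Ue,x\rangle^2\le\|x\|^2/(d-n)$ conditionally. Summing over an orthonormal basis of $S^\perp$ and using Markov's inequality gives
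$$\mathbb P\Big(\|x\|\le2R\ \text{ and }\ \operatorname{dist}(U^\top x,S)\ge\frac\eta{\sqrt B}\Big)\le\frac{4nR^2B}{(d-n)\eta^2}.$$
Choose $d\ge n+4nR^2B(NKB+1)/\eta^3$. With probability at least $1-\eta$, all these points satisfy
$$\|x\|>2R\quad\text{or}\quad\operatorname{dist}(U^\top x,S)<\eta/\sqrt B.$$

On this event, $F_i$ and $F_{b,i}$ agree in a neighborhood of each corresponding query. In the first alternative this is because $\Gamma$ vanishes nearby, and in the second it follows from Lemma 5. By induction over the queries, the real and ideal runs coincide. Their common output satisfies the condition in (15). Averaging over the seed gives
$$\mathbb P\big(\|\nabla F(\hat x)\|\ge1-C_3\eta\big)\ge1-\eta.\tag{16}$$

*Step 3: scaling.* Choose $\sigma>0$ with $\epsilon<\sigma^2<\min\{\delta_*^2,2\epsilon\}$. Let $m\ge2$ be the least integer with
$$\gamma=C_12^{-m}\le\min\{1,\zeta/(2\sigma)\}.$$
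Then $m\le C\Lambda$. Since $\sigma<\delta$ and $\sigma/\sqrt{N-1}<\zeta$, we can choose $\eta\le p$ so small that $C_3\eta<1$ and
$$\sigma(1+C_3\eta)\le\delta,\qquad\sigma\big(\max\{(N-1)^{-1/2},\gamma\}+C_3\eta\big)\le\zeta,\tag{17}$$
$$(1-\eta)\,\sigma^2(1-C_3\eta)^2>\epsilon.\tag{18}$$
Define
$$f_i(x)=\frac{C_2\sigma^2}{L}\,F_i\Big(\frac{Lx}{C_2\sigma}\Big).$$
This rescaling multiplies gradients by $\sigma$. Assumption A1 follows from (12), and A3–A4 follow from (14) and (17). Also,
$$f(0)-\inf f\le\frac{2C_2\sigma^2M_0}{L}\le\frac{C\epsilon T\Lambda}{L}\le\Delta$$
for a small absolute $c$, which is A2. This last bound does not involve $\eta$, so $c$ does not depend on the margin $\delta_*^2-\epsilon$.

An algorithm for $(f_i)$ becomes an algorithm for $(F_i)$ after rescaling. Both conclusions now follow from (16) and (18). ∎

## Appendix B. Proofs for Results in Section 3

### B.1 Proof of Theorem 1

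For any $x$ and $v$, smoothness gives
$$f(x-v/L)\le f(x)-\frac1{2L}\|\nabla f(x)\|^2+\frac1{2L}\|v-\nabla f(x)\|^2.\tag{19}$$
Under either option, $\bar x^{r,q+1}=\bar x^{r,q}-\bar v^{r,q}/L$. Here $\bar v^{r,q}$ is the average of the $v_i^{r,q}$ in Option I and equals $v_1^{r,q}$ in Option II. Summing (19) over all steps and using A2,
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}{QT}+\max_{r,q}\mathbb E\|\bar v^{r,q}-\nabla f(\bar x^{r,q})\|^2.\tag{20}$$

*Case I.* Fix $r$ and omit it from the notation. Let
$$E_q=\Big(\frac1N\sum_i\mathbb E\|x_i^q-\bar x^q\|^2\Big)^{1/2},$$
so that $E_0=0$. Decompose
$$v_i^q-\nabla f(\bar x^q)=[v_i^q-\nabla f_i(x_i^q)]+[\nabla f_i(x_i^q)-\nabla f_i(\bar x^q)]+[\nabla f_i(\bar x^q)-\nabla f(\bar x^q)].\tag{21}$$
Over the agents and the randomness, the three brackets have root mean square at most $\sqrt{\epsilon_1}$, $LE_q$ and $\zeta$. The last bound uses A4 at the common point $\bar x^q$.

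The mean minimizes the mean squared distance. We may therefore bound $E_{q+1}$ by measuring distances from $\bar x^q-\nabla f(\bar x^q)/L$. Minkowski's inequality gives
$$E_{q+1}\le2E_q+\frac{\zeta+\sqrt{\epsilon_1}}L,\qquad\text{so}\qquad LE_q\le(2^q-1)(\zeta+\sqrt{\epsilon_1}).$$
The third bracket in (21) averages to zero over $i$. Hence
$$\big(\mathbb E\|\bar v^q-\nabla f(\bar x^q)\|^2\big)^{1/2}\le\sqrt{\epsilon_1}+LE_q\le(2^q-1)\zeta+2^q\sqrt{\epsilon_1}.\tag{22}$$
Substitute this into (20), using $q\le Q-1$.

*Case II.* The vectors $u_i=\nabla f_i(x)-\nabla f(x)$ sum to zero. Therefore
$$\|u_1\|^2\le(N-1)\sum_{i\ge2}\|u_i\|^2\le(N-1)(N\zeta^2-\|u_1\|^2).$$
This gives $\|u_1\|^2\le(N-1)\zeta^2$. Together with A3,
$$\|\nabla f_1(x)-\nabla f(x)\|\le\delta_*\quad\text{for all }x.\tag{23}$$
So the last term in (20) is at most $(\delta_*+\sqrt{\epsilon_1})^2$. ∎

### B.2 Proof of Theorem 2

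*Upper bounds.* Take $\epsilon_1=0$. For $Q\le Q^*$, the second term in Theorem 1, Case I, is at most $\epsilon/4$. Thus $T=\lceil3L\Delta/(Q\epsilon)\rceil$ rounds achieve (2). Since $\epsilon/\zeta^2<4^{Q^*+1}$, we have $\Lambda\le2Q^*+3\le5Q^*$. Taking $Q=\min\{K,Q^*\}$ proves the upper bound in Case I. For Case II, use Option II with $Q=K$.

*Lower bounds.* We first show that $T^*=\Omega(L\Delta/(K\epsilon))$, even for identical agents. Suppose an algorithm with $T$ rounds and budget $K$ succeeds whenever all agents hold the same function satisfying A1–A2.

Given arbitrary $f_1,\dots,f_N$ satisfying A1–A2, the server can simulate this algorithm on $N$ copies of their average $f$. The simulated queries form $KT$ successive batches of at most $N$ points. Each batch is answered in one real round, by having every agent evaluate all its points. This solves every instance with $\delta=\zeta=\infty$ in $KT$ rounds with budget $N$. For that class $\Lambda=1$, so Theorem 3 gives $KT>cL\Delta/\epsilon$.

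This proves the lower bound in Case II. In Case I, Theorem 3 also gives $T^*>cL\Delta/(\epsilon\Lambda)$. Combining the two bounds with $T^*\ge1$ completes the proof. ∎

### B.3 The Adaptive Method of Remark 5

Let $Q=\lfloor(K-1)/2\rfloor$. A stage starts from a point $x$, initially $0$, and takes two rounds.

1. Each agent takes $Q$ exact gradient steps of size $1/L$ from $x$ and uploads its iterates.
2. All agents evaluate their functions and gradients at the averaged iterates and at agent 1's iterates. There are at most $2Q+1\le K$ such candidates.

The server stops if some candidate has $\|\nabla f\|^2\le\epsilon$. Otherwise it starts the next stage from the candidate with the least value of $f$.

Consider a stage that does not stop. By (19) and (22), the first $\min\{Q,Q^*\}$ averaged steps each decrease $f$ by at least $3\epsilon/(8L)$. If $\delta_*^2<\epsilon$, then by (19) and (23), each of agent 1's steps decreases $f$ by at least $(\epsilon-\delta_*^2)/(2L)$. The number of stages is therefore at most
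$$1+\min\Big\{\frac{8L\Delta}{3\epsilon\min\{Q,Q^*\}},\ \frac{2L\Delta}{Q(\epsilon-\delta_*^2)}\Big\},$$
where the second entry is omitted if $\delta_*^2\ge\epsilon$. ∎

### B.4 Proof of Corollary 1

*Lower bound.* Apply Theorem 3 with smoothness $\tau/2\le L$. Then each $\nabla f_i-\nabla f$ is $\tau$-Lipschitz, so $T_\tau^*=\Omega(\tau\Delta/(\epsilon\Lambda))$. The bound $\Omega(L\Delta/(K\epsilon))$ in Section B.2 uses only identical agents, so it also applies.

*Upper bound.* Theorem 2 gives the bound with $L/\Lambda$. The bound with $\tau$ is known [4], and we include a proof in our model.

Let $Q=\min\{K,\lfloor2L/\tau\rfloor\}$ and $\alpha=1/(2L)$. A stage starting at $x_0$ uses one round to compute $\nabla f(x_0)$. In a second round, agent 1 takes $Q$ steps
$$x_{q+1}=x_q-\alpha v_q,\qquad v_q=\nabla f_1(x_q)-\nabla f_1(x_0)+\nabla f(x_0).$$
The next stage starts at $x_Q$. Smoothness gives
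$$f(x_{q+1})\le f(x_q)-\frac\alpha2\|\nabla f(x_q)\|^2-\frac\alpha4\|v_q\|^2+\frac\alpha2\|v_q-\nabla f(x_q)\|^2.$$
By Hessian similarity, Cauchy–Schwarz and $\tau\alpha Q\le1$,
$$\sum_{q<Q}\|v_q-\nabla f(x_q)\|^2\le\tau^2\sum_{q<Q}\|x_q-x_0\|^2\le\frac{\tau^2\alpha^2Q^2}{2}\sum_{q<Q}\|v_q\|^2\le\frac12\sum_{q<Q}\|v_q\|^2.$$
The error terms are thus absorbed within each stage. After $J$ stages, a uniformly chosen iterate satisfies $\mathbb E\|\nabla f\|^2\le4L\Delta/(QJ)$. Hence $O(1+(\tau+L/K)\Delta/\epsilon)$ rounds suffice.

Finally, $\min\{\delta,\zeta\}^2>\epsilon$ implies $\delta_*^2>\epsilon$ and $\Lambda\le\log_23$, so the two bounds match in that case. ∎
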